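# Locally Bayesian Learning Settles for All Signals Only in Social Quilts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Li and Tan, agents in a finite connected network exchange beliefs, and each removes only the repetitions of information that she can detect among her neighbors. Assume that no signal rules out a state and that every agent may receive an informative signal. It is known that beliefs are then correct in every period, for all signals, exactly when the network is a social quilt. Whether some other network always corrects its mistakes in the long run was left open. We prove that none does. In every other network, one signal to a suitable agent prevents beliefs from converging to any full-support limits, correct or not. If every agent draws $T$ signals that discriminate between two given states, such convergence has probability $O(T^{-1/2})$. We also give two counting conditions that each force exponentially growing errors, and we identify the agents in any network whose beliefs are correct in every period.

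JEL: D03, D83, D85

Keywords: locally Bayesian learning, social quilts, correlation neglect.

## 1 Introduction

A story told by two friends sounds more credible than a story told by one, even if both heard it from the same person. The opposite mistake also occurs. We may expect the friends to grow more confident after talking to each other, and when they do not, conclude that they have heard something to the contrary. One mistake inflates the evidence and the other deflates it. Can a community that makes both be relied on to end up with the right beliefs?

Li and Tan (2016, 2020) provide a model in which both mistakes arise. Each agent knows her neighbors and the links among them, and treats whatever she cannot explain in their reports as new information. Their main theorem concerns *social quilts*, networks in which any two agents on a common circle are linked. In a social quilt, every report equals the posterior given the signals that have had time to reach its author. In any other network, some signals make some report wrong in some period (Li and Tan 2016, Proposition 2 and Corollary 2).

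The second statement allows the mistakes to be temporary. Li and Tan show that they persist in networks that generate only one of the two kinds (their Propositions 3 and 4). For networks that generate both, they state at the end of their Section 4.3 that they cannot exclude eventual correct learning. We know of no later resolution.

Our main result resolves the question. Assume, as their theorem does, that no signal rules out a state and that any agent may be informed. Proposition 1 shows that in every network other than a social quilt, a single well-placed signal keeps beliefs from converging to any full-support limits. This is true even if we allow the limits to be wrong and to differ across agents. Moreover, if the largest clique has $\omega$ members, a mistake occurs at least once in every $\omega$ periods.

Our second contribution measures the failure when all agents' signals discriminate between two given states. Outside social quilts, $T$ rounds of random signals typically leave a long-run error in log odds of order at least $\sqrt T$ (Proposition 2). If the alternating count of cliques is negative, or the average degree is at least $2\max\{\omega,4\}$, errors grow exponentially and even infinitely many signals may fail to reveal the state (Proposition 3). Two extensions treat individual agents and agents who know less about their neighbors.

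The proof does not track positive and negative copies of a signal. We reduce all higher-order estimates to one linear map, each of whose eigenvalues shows up in the reports. If learning always settles, the eigenvalues are all $0$ or $1$. The traces of the map and of its square, together with a rank inequality for cliques, then force a social quilt.

Repetition of information is central to DeMarzo, Vayanos and Zwiebel (2003) and Golub and Jackson (2010), whose agents average their neighbors' opinions. Molavi, Tahbaz-Salehi and Jadbabaie (2018) and Mueller-Frank and Neri (2021) study other boundedly rational rules. Eyster and Rabin (2014) show that rational agents must sometimes put negative weight on what they observe, and Dasaratha and He (2019) measure the information lost to confounding. The agents studied here also use negative weights, but without knowing the network, which is what makes cancellation hard to exclude.

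Several of our tools are borrowed. The coefficients $c_K$ below are the counting numbers of the cluster variation method (Kikuchi 1951; Yedidia, Freeman and Weiss 2005). Lemma 2(b) verifies observability and controllability in the sense of Kalman (1963). Our reduction, and the role of the Euler characteristic, parallel the Ihara–Bass formula and its use in belief propagation (Bass 1992; Watanabe and Fukumizu 2011).

Section 2 recalls the model and Section 3 develops the reduction. Section 4 presents the main results, Section 5 the extensions, and Section 6 the remaining questions. The Appendix contains the proofs. Numbered results of Li and Tan refer to their 2016 paper.

## 2 Model

The network $(g,G)$ is undirected and connected, with $L\ge2$ agents and $E$ links. Agent $i$ has neighbors $\mathrm N_i$, and $g_i=\mathrm N_i\cup\{i\}$. The distance between $i$ and $j$ is $d(ij)$. A *circle* is a cycle through three or more distinct agents. Social quilts are known in graph theory as connected block graphs.

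A *clique* is a nonempty set of pairwise linked agents, so singletons are cliques. It is *maximal* if no other clique contains it. The largest clique has $\omega$ members. For a clique $C$, let
$$g_C=\bigcap_{i\in C}g_i=\{h: C\cup\{h\}\text{ is a clique}\}.$$

There are finitely many equally likely states. In each period $0,\dots,T-1$, each agent draws a signal from a finite set, and no information arrives afterward. Except in Proposition 3(b), $1\le T<\infty$. Given the state, signals are independent across agents and periods, and an agent's signal distribution does not change over time.

Throughout, every signal has positive probability in every state. Every agent has an uninformative signal and at least one informative signal.

### 2.1 The learning procedure

In period $t$, agent $i$ reports her estimate $p^i_t$ of the state distribution to her neighbors. She also keeps estimates of their estimates, and so on, within each clique to which she belongs. By Li and Tan's Lemma 1, such an estimate depends only on the set $C$ of agents involved, so we write it as $p^C_t$.

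Fix two states $s,s'$. Let $\ell^C_t=\log\big(p^C_t(s)/p^C_t(s')\big)$, and let $x^i_t$ be the corresponding log-likelihood ratio of agent $i$'s signal in period $t$, with $x^i_t=0$ for $t\ge T$. Taking logarithms in Li and Tan's equations (2)–(7) gives $\ell^C_0=0$ and
$$\ell^C_{t+1}=\ell^C_t+\sum_{h\in g_C}\Big(\ell^h_t-\ell^{C\cup\{h\}}_t\Big)+\begin{cases}x^i_t&\text{if }C=\{i\},\\0&\text{if }|C|\ge2.\end{cases}\tag{1}$$
The term for $h$ is the part of his report that surprises the group $C$. We write $\ell_t=(\ell^i_t)_{i\in g}$ and $x_t=(x^i_t)_{i\in g}$.

For a given sequence of signals, consider four standards of success.

1. Outcomes are *strongly Bayesian* if, for all $i$ and $t$, $p^i_{t+1}$ is the posterior given the signals each agent $j$ received through period $t-d(ij)$.
2. They are *Bayesian* if, from some period on, every report is the posterior given all signals.
3. They are *asymptotically Bayesian* if every agent's reports converge to that posterior.
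4. Learning *settles* if each agent's reports converge to some full-support distribution.

The first two are Li and Tan's. Each standard implies the next.

### 2.2 Remarks on the model

Some restriction on signals is needed, because partitional signals are aggregated correctly in every network (Li and Tan, Proposition 1). The requirement of full support in the last standard is also needed. On a single long circle, endless repetition can make reports converge to certainty (their Corollary 1).

Li and Tan trace the two kinds of mistakes to two features of the network. One is a *simple circle*, a circle of at least four agents with no chord. The other is a failure of *global connection symmetry*, which amounts to two maximal cliques sharing two or more agents.

## 3 Main properties

Give each clique $K$ the integer
$$c_K=\sum_{K'\supseteq K}(-1)^{|K'|-|K|},$$
where all sums of this kind run over cliques. By inclusion–exclusion,
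$$\sum_{K\supseteq C}c_K=1\quad\text{for every clique }C.\tag{2}$$
A maximal clique has $c_K=1$. A nonmaximal clique that lies in exactly one maximal clique has $c_K=0$. Other cliques can have either sign.

Let $\mathbf 1_K\in\mathbb R^L$ be the indicator vector of $K$, and write $\mathbf 1=\mathbf 1_g$ and $e_j=\mathbf 1_{\{j\}}$. For $k=1,\dots,\omega$, put
$$R_k=\sum_{|K|=k}c_K\mathbf 1_K\mathbf 1_K^{\top},\qquad r_k=\operatorname{rank}R_k.$$
Let $Y$ be the space of lists $y=(y^1,\dots,y^\omega)$ with $y^k$ in the range of $R_k$. Define
$$Py=\sum_ky^k,\qquad (Bx)^k=R_kx,\qquad (\Lambda y)^k=(1-k)y^k,\qquad \Phi=\Lambda+BP.$$
The map $\Phi:Y\to Y$ governs all the reports.

**Lemma 1.** *There are $y_t\in Y$, with $y_1=0$, such that for $t\ge1$,*
$$\ell_t=Py_t+x_{t-1},\qquad y_{t+1}=\Phi y_t+Bx_{t-1}.\tag{3}$$
*Hence $\ell_{t+1}=\sum_{\tau=0}^t\eta_{t-\tau}x_\tau$, where $\eta_0=I$ and $\eta_t=P\Phi^{t-1}B$. Each $\eta_t$ is a symmetric integer matrix.*

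The entry $\eta_t(i,j)$ is the net number of copies of $j$'s initial signal that $i$ counts in period $t+1$. Symmetry says that $i$ miscounts $j$'s signal exactly as $j$ miscounts $i$'s.

**Lemma 2.** *(a) The characteristic polynomial of $\Phi$ has integer coefficients. There is $y^*\in Y$ with $\Phi y^*=y^*$ and $Py^*=\mathbf 1$.*

*(b) If $P\Phi^ay=0$ for $a=0,\dots,\omega-1$, then $y=0$. The vectors $\Phi^aBe_j$, for $a\ge0$ and $j\in g$, span $Y$.*

*(c) The first two traces are*
$$\operatorname{tr}\Phi=L-\sum_k(k-1)r_k,\qquad \operatorname{tr}\Phi^2=L-2E+\sum_k(k-1)^2r_k.$$

Part (b) ensures that every eigenvalue is triggered by some signal and is visible in some report. To use part (c) we need a lower bound on the ranks. The difficulty is that terms of opposite sign can cancel within $R_k$.

**Lemma 3.** *In every connected network, $\sum_k(k-1)r_k\ge L-1$. If two maximal cliques share two or more agents, then $\sum_k(k-1)r_k\ge L$.*

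The proof assembles the network from its largest cliques down. Cancellation among cliques of size $k\ge2$ can occur only where larger maximal cliques already share a link. Such overlaps have already contributed enough rank to make up for the loss.

**Lemma 4.** *If the network is not a social quilt, then $\Phi$ has a complex eigenvalue $\mu\neq1$ with $|\mu|\ge1$.*

**Example 1.** Four agents form a simple circle, and a fifth is linked to all of them. This network has both features described in Section 2.2. Here $c_K=1$ for the four triangles and for the center, $c_K=-1$ for the four spokes, and $c_K=0$ otherwise. Thus $(r_1,r_2,r_3)=(1,4,3)$ and $\operatorname{tr}\Phi=-5$, so the eigenvalues cannot all be $0$ or $1$. $\diamond$

## 4 Bayesian learning outcomes

### 4.1 Social quilts are necessary in the long run

We can now state the main result.

**Proposition 1.** *Suppose the network is not a social quilt. There is an agent $j$ such that, if she receives any informative signal in period $0$ and all other signals are uninformative, then:*

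*(a) learning does not settle;*

*(b) among any $\omega$ consecutive periods, there is one in which some agent counts the signal an integer number of times other than one.*

*Consequently, each of the four standards in Section 2.1 holds for all sequences of signals if and only if the network is a social quilt.*

The "if" in the last sentence is Li and Tan's Proposition 2, and their Corollary 2 is the "only if" for the first standard. The "only if" for the other three is new. A network that always gets the answer eventually must get it as early as its distances permit.

The window in part (b) cannot be shortened in general. On a simple circle of five agents, $\omega=2$, and everyone counts the signal exactly once in period 3.

### 4.2 How often learning fails

Particular signals can offset each other, so failure need not occur for every sequence. Such coincidences become rare as signals accumulate. Say that an agent's signals *discriminate* between $s$ and $s'$ if their distribution differs in these two states. Define the long-run error
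$$\mathcal E_T=\limsup_{t\to\infty}\max_i\Big|\ell^i_t-\sum_{\tau<T}\sum_{j\in g}x^j_\tau\Big|.$$

**Proposition 2.** *Suppose the network is not a social quilt and every agent's signals discriminate between $s$ and $s'$. There is a constant $\kappa$, depending only on the network and the signal distributions, such that in every state, for all $T\ge1$ and $b\ge0$,*
$$\Pr(\text{learning settles})\le\frac{\kappa}{\sqrt T},\qquad \Pr(\mathcal E_T\le b)\le\frac{\kappa(1+b)}{\sqrt T}.$$

The order $\sqrt T$ of the error is attained in the diamond with a link (Li and Tan, Example 2). There, for $t\ge1$, the two unlinked agents count each other's signal $1+(-1)^t$ times, and all other counts equal one. Their errors are alternating sums of $T$ independent, identically distributed terms.

### 4.3 When errors grow exponentially

An error of order $\sqrt T$ need not overturn evidence of order $T$. In many networks the error is much larger. Let
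$$\chi=\sum_K(-1)^{|K|-1}=\#\text{agents}-\#\text{links}+\#\text{triangles}-\cdots$$
be the Euler characteristic of the family of cliques.

**Proposition 3.** *Suppose that $\chi<0$ or that $E\ge L\max\{\omega,4\}$.*

*(a) $\limsup_{t\to\infty}\max_{i,j}|\eta_t(i,j)|^{1/t}>1$.*

*(b) Let $T=\infty$, let $s$ be the true state, and suppose every agent's signals discriminate between $s$ and a given state $s'$. There are an agent $i$ and a finite initial history of signals, of positive probability, after which $\liminf_t p^i_t(s)=0$ whatever signals follow.*

Li and Tan's Proposition 3 gives exponential growth, with an explicit bound, under global connection symmetry when there are at least two simple circles. All those networks have $\chi<0$. Indeed, for them $\chi$ is the number of nodes minus the number of edges in the graph joining each agent to her maximal cliques, and that graph has at least two cycles.

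Neither of our conditions requires connection symmetry. The second holds in almost all large networks: a uniformly random network on $L$ agents is connected, with $E\ge L^2/5$ and $\omega\le3\log_2L$, with probability tending to one.

## 5 Extensions

### 5.1 Individual agents

Some agents do well even outside social quilts. Call $j$ a *root* if two conditions hold. First, every other agent has exactly one neighbor closer to $j$, called his *parent*. Second, linked agents at the same distance from $j$ have the same parent.

**Proposition 4.** *In any connected network, the following are equivalent.*

*(a) Agent $j$ is a root.*

*(b) Outcomes are strongly Bayesian whenever only $j$ receives informative signals.*

*(c) Agent $j$'s own reports are strongly Bayesian for all sequences of signals.*

Thus the agents who are never misled are exactly those through whom information can be released without ever misleading anyone. Li and Tan (Section 4.4) observe (b) and (c) for an agent linked to everyone, such as the center in Example 1.

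### 5.2 Less knowledge of the local network

Overlapping cliques cause mistakes, so one might hope to help agents by hiding some of their cliques from them. Let $\mathcal K$ be a family of *recognized* cliques that contains all singletons and linked pairs and is closed under taking nonempty subsets. Run (1) for $C\in\mathcal K$, with $g_C=\{h:C\cup\{h\}\in\mathcal K\}$. The smallest such family gives the model of Li and Tan's Proposition 6, in which agents know no links among their neighbors.

**Proposition 5.** *In this model, learning settles for all sequences of signals if and only if the network is a social quilt and every clique is recognized.*

## 6 Conclusion

Outside social quilts, overcounting and undercounting never offset each other for all signals, however long the agents talk. Two questions remain open. The conditions of Proposition 3 are only sufficient, and we do not have a structural description of all networks with exponentially growing errors. We also do not know whether an agent who is not a root can eventually be correct for all signals while others keep making mistakes.

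## A Appendix: Proofs

**Proof of Lemma 1:** For each clique $K$, define $m^K_0=0$ and
$$m^K_{t+1}=m^K_t+\sum_{h\in K}(\ell^h_t-m^K_t).$$
Let $u^C_t=\sum_{K\supseteq C}c_Km^K_t$. Exchanging sums and using (2),
$$u^C_{t+1}-u^C_t=\sum_{h\in g_C}\ \sum_{K\supseteq C\cup\{h\}}c_K(\ell^h_t-m^K_t)=\sum_{h\in g_C}\big(\ell^h_t-u^{C\cup\{h\}}_t\big).$$
For cliques with at least two members this is recursion (1), so $u^C_t=\ell^C_t$ by induction on $t$. For $C=\{i\}$, separating the term $h=i$ gives
$$u^i_{t+1}=\ell^i_t+\sum_{h\in\mathrm N_i}\big(\ell^h_t-\ell^{\{i,h\}}_t\big)=\ell^i_{t+1}-x^i_t.$$

Put $y^k_t=\sum_{|K|=k}c_Km^K_t\mathbf 1_K$. Then $y_1=0$ and $y^k_{t+1}=(1-k)y^k_t+R_k\ell_t$, so $y_t\in Y$. Also $Py_t=(u^i_t)_{i\in g}=\ell_t-x_{t-1}$. This proves (3), and iteration gives the formula for $\ell_{t+1}$.

Finally, $Q_a=P\Lambda^{a-1}B=\sum_k(1-k)^{a-1}R_k$ is a symmetric integer matrix. Expanding $(\Lambda+BP)^{t-1}$ shows that $\eta_t$ is the sum of $Q_{a_1}\cdots Q_{a_q}$ over all sequences of positive integers with total $t$. Transposition reverses each sequence, so it leaves the sum unchanged. ∎

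**Proof of Lemma 2:** (a) The lists with $y^k\in R_k\mathbb Z^L$ form a lattice that spans $Y$, and $\Phi$ maps this lattice into itself. So $\Phi$ has an integer matrix in a lattice basis.

Let $y^{*k}=R_k\mathbf 1/k=\sum_{|K|=k}c_K\mathbf 1_K$. By (2), $Py^*=\mathbf 1$. Hence $(\Phi y^*)^k=(1-k)y^{*k}+ky^{*k}=y^{*k}$.

(b) If $P\Phi^ay=0$ for all $a<\omega$, then $\Phi^ay=\Lambda^ay$ for these $a$, by induction. Thus $\sum_k(1-k)^ay^k=0$ for $a=0,\dots,\omega-1$. This Vandermonde system has distinct nodes, so $y=0$.

The span of the vectors $\Phi^aBe_j$ is invariant under $\Phi$ and contains the range of $B$. It is therefore invariant under $\Lambda=\Phi-BP$. The projection of $Y$ onto its $k$th summand is a polynomial in $\Lambda$, and it maps the range of $B$ onto that summand. So the span is $Y$.

(c) Let $A$ be the adjacency matrix. By (2), $PB=\sum_kR_k=I+A$, so $\operatorname{tr}(PB)=L$ and $\operatorname{tr}\big((PB)^2\big)=L+2E$. Summing (2) over ordered pairs of linked agents gives
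$$\operatorname{tr}(P\Lambda B)=-\sum_Kc_K|K|(|K|-1)=-2E.$$
Now substitute into $\operatorname{tr}\Phi=\operatorname{tr}\Lambda+\operatorname{tr}(PB)$ and $\operatorname{tr}\Phi^2=\operatorname{tr}\Lambda^2+2\operatorname{tr}(P\Lambda B)+\operatorname{tr}\big((PB)^2\big)$. ∎

**Proof of Lemma 3:** For $2\le k\le\omega+1$, let $G^{(k)}$ be the network on $g$ whose links are those lying in a clique of size at least $k$. For $k'\ge k$, the matrix $R_{k'}$ is block diagonal with respect to the components of $G^{(k)}$.

Call a component $U$ of $G^{(k)}$ *crowded* if it contains two distinct maximal cliques of $G$, both of size at least $k$, that share two or more agents. Writing $R[U]$ for a principal submatrix, put
$$w_k(U)=\sum_{k'\ge k}(k'-1)\operatorname{rank}R_{k'}[U].$$
We show by downward induction on $k$ that $w_k(U)\ge|U|-1$, and that $w_k(U)\ge|U|$ if $U$ is crowded. The case $k=2$ is the lemma. For $k=\omega+1$ the components are uncrowded singletons, and the claim holds.

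Let $2\le k\le\omega$ and let $U$ be a component of $G^{(k)}$. Call the components of $G^{(k+1)}$ inside $U$ its *parts*. Suppose $q$ of them are uncrowded, and let $W$ be their union. Block diagonality and the induction hypothesis give
$$w_k(U)\ge|U|-q+(k-1)\operatorname{rank}R_k[U].\tag{4}$$

*Step 1: There is no cancellation on $W$.* Let $\mathcal M$ be the set of maximal cliques of size $k$ in $U$. Consider a nonmaximal clique $K$ of size $k$ that meets $W$. Every maximal clique containing $K$ has size at least $k+1$, so it lies in the uncrowded part that $K$ meets. Since $k\ge2$, there is only one such maximal clique, and $c_K=0$. Therefore
$$R_k[W]=\sum_{K\in\mathcal M}\mathbf 1_{K\cap W}\mathbf 1_{K\cap W}^\top .$$
The rank of this matrix is $r=\dim\operatorname{span}\{\mathbf 1_{K\cap W}:K\in\mathcal M\}$, and so $\operatorname{rank}R_k[U]\ge r$.

*Step 2: Selecting independent cliques.* Suppose we start with a nonempty set of *marked* parts, consisting of all the crowded parts and $b$ uncrowded ones. Suppose also that $a$ cliques of $\mathcal M$ have been *selected*, that they lie in the union of the marked parts, and that their vectors $\mathbf 1_{K\cap W}$ are independent.

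While an unmarked part remains, some link of $G^{(k)}$ joins a marked part to an unmarked one. This link is not in $G^{(k+1)}$, so it lies in some $K\in\mathcal M$. Select $K$ and mark all the parts it meets. At most $k-1$ parts become newly marked. The new vector is nonzero on one of them, where all earlier vectors vanish, so independence is preserved.

The process takes at most $r-a$ steps and marks $q-b$ further parts. Hence $(k-1)(r-a)\ge q-b$. With (4), this gives
$$w_k(U)\ge|U|+(k-1)a-b.\tag{5}$$

*Step 3: Choosing the start.* If some part is crowded, start with $a=b=0$. Then (5) gives $w_k(U)\ge|U|$.

Suppose no part is crowded, so that $W=U$. Marking any one part, with $a=0$ and $b=1$, gives $w_k(U)\ge|U|-1$.

It remains to treat a crowded $U$ with no crowded part. Let $K,K'$ be two cliques that make $U$ crowded, with $|K|\le|K'|$. Then $|K|=k$, since otherwise both would lie in one part and make it crowded.

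- If $|K'|>k$, two members of $K$ lie in the same part. Select $K$ and mark the parts it meets, so that $a=1$ and $b\le k-1$.
- If $|K'|=k$, the vectors $\mathbf 1_K$ and $\mathbf 1_{K'}$ are independent. Select both cliques and mark the parts they meet, so that $a=2$ and $b\le|K\cup K'|\le2(k-1)$.

In both cases (5) gives $w_k(U)\ge|U|$. ∎

**Proof of Lemma 4:** Suppose there is no such eigenvalue. Remove all factors $\lambda$ and $\lambda-1$ from the characteristic polynomial of $\Phi$. The remaining polynomial is monic with integer coefficients and a nonzero constant term, and its roots all have modulus less than one. It must therefore be constant.

Thus every eigenvalue is $0$ or $1$, and $1$ occurs by Lemma 2(a). So $\operatorname{tr}\Phi=\operatorname{tr}\Phi^2\ge1$. By Lemma 2(c),
$$\sum_k(k-1)r_k\le L-1,\qquad\sum_kk(k-1)r_k=2E.\tag{6}$$
By Lemma 3, the first relation is an equality and every link lies in exactly one maximal clique.

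Let $n_k$ be the number of maximal cliques of size $k$. Counting links gives $\sum_kk(k-1)n_k=2E$. For $k\ge2$, only maximal cliques contribute to $R_k$, so $r_k\le n_k$. The second relation in (6) now forces $r_k=n_k$ for all $k\ge2$. Hence $\sum_k(k-1)n_k=L-1$.

Form the bipartite graph that joins each agent to the maximal cliques containing her. It is connected, with $L+\sum_kn_k$ nodes and $\sum_kkn_k$ edges. It is therefore a tree.

Take any circle of $G$, and let $K$ be the maximal clique containing one of its links. Suppose the circle has an agent outside $K$. Then it contains a path between two distinct members of $K$ that uses no link inside $K$. These two members remain connected in the tree after the node $K$ is deleted, which is impossible. So every circle lies within a clique, and the network is a social quilt. ∎

**Proof of Proposition 1:** Take $\mu$ from Lemma 4 and a nonzero linear map $f:Y\to\mathbb C$ with $f\Phi=\mu f$. Put $v_i=f(Be_i)$. By the spanning property in Lemma 2(b), $v_j\ne0$ for some $j$. By the same lemma,
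$$\|y\|_*=\max_{0\le a<\omega}\|P\Phi^ay\|_\infty$$
is a norm on $Y$. Scale $f$ so that $|f(y)|\le\|y\|_*$ for all $y$.

For any sequence of signals, (3) gives
$$Z:=f(y_{T+1})=\sum_{\tau<T}\sum_{i\in g}\mu^{T-1-\tau}v_ix^i_\tau.$$
For $t>T$ we have $\ell_t=Py_t$ and $y_{t+1}=\Phi y_t$. Hence, for all $t>T$,
$$\max_{0\le a<\omega}\|\ell_{t+a+1}-\ell_{t+a}\|_\infty=\|y_{t+1}-y_t\|_*\ge|\mu-1|\,|f(y_t)|\ge|\mu-1|\,|Z|.\tag{7}$$

(a) Choose $s,s'$ so that $j$'s signal has log-likelihood ratio $x\ne0$. Then $Z=\mu^{T-1}v_jx\ne0$. By (7), $\ell_t$ has no finite limit, so learning does not settle.

(b) The counts are integers by Lemma 1. Suppose they all equal one in periods $t_0,\dots,t_0+\omega-1$. Then $t_0\ge2$, because $\eta_0=I$. With this single signal, $\ell_t=Py_t$ and $y_{t+1}=\Phi y_t$ for all $t\ge2$. Thus $P\Phi^a(y_{t_0}-xy^*)=0$ for all $a<\omega$. Lemma 2(b) gives $y_{t_0}=xy^*$, so $\ell_t$ is constant from $t_0$ on. This contradicts (7).

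For the last claim, outcomes in a social quilt are strongly Bayesian for all signals (Li and Tan, Proposition 2), so all four standards hold. In any other network, part (a) gives signals for which the weakest standard fails. ∎

**Proof of Proposition 2:** By (7), settling implies $Z=0$, and $\mathcal E_T\le b$ implies $|Z|\le2b/|\mu-1|$.

For a real random variable $\xi$, let $Q(\xi;\lambda)=\sup_a\Pr(a\le\xi\le a+\lambda)$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that, for independent $\xi_1,\dots,\xi_n$, any $\lambda>0$ and an absolute constant $\kappa_0$,
$$Q\Big(\sum_m\xi_m;\lambda\Big)\le\kappa_0\Big(\sum_m\big(1-Q(\xi_m;\lambda)\big)\Big)^{-1/2}.$$

Take $j$ with $v_j\ne0$. Her signals discriminate between $s$ and $s'$, so $x^j_\tau$ takes a positive value and a negative value. Let these be $\delta$ apart, each with probability at least $p>0$ in every state.

Every coefficient $\mu^{T-1-\tau}v_j$ has modulus at least $|v_j|$. So at least $T/2$ of these coefficients have real part at least $|v_j|/2$ in absolute value, or the same holds for imaginary parts. We treat the first case; the second is identical.

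Set $\lambda=|v_j|\delta/4$. Then $\operatorname{Re}Z$ is a sum of independent terms, at least $T/2$ of which satisfy $Q(\,\cdot\,;\lambda)\le1-p$. Therefore $Q(\operatorname{Re}Z;\lambda)\le\kappa_0\sqrt{2/(pT)}$. The interval of radius $2b/|\mu-1|$ around zero is covered by at most $1+4b/(\lambda|\mu-1|)$ intervals of length $\lambda$. Both bounds follow. ∎

**Proof of Proposition 3:** We first show that $\Phi$ has an eigenvalue of modulus greater than one.

Suppose $\chi<0$. For real $\mu>1$, consider the symmetric matrix $H(\mu)=I-\sum_kR_k/(\mu+k-1)$. Equation (2) gives $\sum_Kc_K|K|=L$, and the definition of $c_K$ gives $\sum_Kc_K=\chi$. Hence
$$\frac{\mathbf 1^\top H(\mu)\mathbf 1}{\mu-1}=\sum_K\frac{c_K|K|}{\mu+|K|-1}\longrightarrow\chi\quad\text{as }\mu\downarrow1.$$
So $H(\mu)$ has a negative eigenvalue for $\mu$ near $1$, while $H(\mu)\to I$ as $\mu\to\infty$. By continuity, $H(\mu)u=0$ for some $\mu>1$ and $u\neq0$. The list $y^k=R_ku/(\mu+k-1)$ satisfies $Py=u$ and $\Phi y=\mu y$.

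Suppose instead that $E\ge\Omega L$, where $\Omega=\max\{\omega,4\}$. Let $F(\lambda)=(\lambda+1)(\lambda+\Omega-1)$. By Lemma 2(c),
$$\operatorname{tr}F(\Phi)=(\Omega+1)L-2E+\sum_k(2-k)(\Omega-k)r_k\le2\Omega L-2E\le0,$$
because only the term $k=1$ can be positive and $r_1\le L$. On the unit circle,
$$\operatorname{Re}F(e^{\mathrm i\theta})=(1+\cos\theta)(2\cos\theta+\Omega-2)\ge0.$$
Since $\operatorname{Re}F$ is harmonic, it is nonnegative on the closed unit disk. If all eigenvalues lay in that disk, Lemma 2(a) would give $\operatorname{tr}F(\Phi)\ge F(1)>0$, a contradiction.

(a) Take an eigenvalue with $|\mu|>1$, and choose $f$ and $j$ as in the proof of Proposition 1. The claim follows from
$$|\mu|^t|v_j|=|f(\Phi^tBe_j)|\le\max_{0\le a<\omega}\|\eta_{t+a+1}e_j\|_\infty.$$

(b) The matrix $\hat\eta(z)=\sum_t\eta_tz^t=I+zP(I-z\Phi)^{-1}B$ is rational. By (a), the smallest modulus $\gamma$ of its poles lies in $(0,1)$. Let $z_0=\gamma$ if $\gamma$ is a pole of some entry. Otherwise let $z_0$ be any pole of modulus $\gamma$. Choose a row $i$ with a pole at $z_0$, let $q$ be the highest order of that pole in the row, and put
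$$a_j=\lim_{z\to z_0}(1-z/z_0)^q\hat\eta_{ij}(z).$$
These numbers are not all zero.

Log-likelihood ratios are bounded, so $\hat x^j(z)=\sum_tx^j_tz^t$ is analytic for $|z|<1$. By Lemma 1,
$$\hat\ell(z):=\sum_{t\ge0}\ell^i_{t+1}z^t=\sum_j\hat\eta_{ij}(z)\hat x^j(z)\qquad(|z|<\gamma).$$
Let $V=\sum_ja_j\hat x^j(z_0)$. Changing the signals from period $n$ onward changes $V$ by $O(\gamma^n)$, uniformly. Each $x^j_t$ can take either sign, since $j$'s signals discriminate between $s$ and $s'$.

If $z_0=\gamma$, the $a_j$ are real. Choose signals with $a_jx^j_t<0$ for all $t$ whenever $a_j\ne0$. Then $V<0$ for every sequence that shares a long enough initial history with this one. For each such sequence, $\hat\ell(z)\to-\infty$ as $z\uparrow\gamma$. Since $\gamma<1$, the coefficients $\ell^i_t$ are unbounded below.

If $z_0\ne\gamma$, choose signals with $V\neq0$, changing a single signal if necessary. Again $V\ne0$ for every sequence that shares a long enough initial history. For each of them, $\hat\ell$ has radius of convergence exactly $\gamma$ and extends analytically across the point $\gamma$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $\gamma$ is singular at $\gamma$ (Flajolet and Sedgewick 2009, Theorem IV.6). If $\ell^i_t\ge-b$ for all $t$, the series $\hat\ell(z)+b/(1-z)$ would contradict this theorem. So $\ell^i_t$ is again unbounded below.

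In both cases, $p^i_t(s)\le\exp(\ell^i_t)$ gives the claim. Every finite history has positive probability. ∎

**Proof of Proposition 4:** Write $d(i)=d(ij)$, and let $[\,\cdot\,]$ be the indicator of a condition. By Lemma 1, (b) says that $\eta_t(i,j)=[t\ge d(i)]$ for all $i$ and $t$, and (c) says the same of $\eta_t(j,i)$. By symmetry they are equivalent. Let $x^j_0=1$ and let all other inputs in (1) be zero. It remains to show that $j$ is a root if and only if
$$\ell^i_t=[t>d(i)]\quad\text{for all }i,t.\tag{8}$$

Suppose $j$ is a root. Call an agent together with her children her *family*. The two root conditions imply that every clique $C$ with $|C|\ge2$ lies in the family of some agent $\pi$. Two families share at most one agent, so $\pi$ is unique and $g_C$ lies in her family. Also $\pi\in g_C$.

We check that (8), together with $\ell^C_t=[t>d(\pi)+1]$, solves (1). For $|C|\ge2$, the terms for children of $\pi$ vanish, and the term for $\pi$ is $[t=d(\pi)+1]$, as required. For $C=\{i\}$, the terms for $i$, her siblings and her children vanish. The term for her parent, or the signal if $i=j$, is $[t=d(i)]$, again as required.

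Conversely, assume (8). For $|C|\ge2$, let $d(C)=\min_{h\in g_C}d(h)$. Since $d(C\cup\{h\})\ge d(C)$, induction in (1) gives $\ell^C_t=0$ for $t\le d(C)+1$.

Fix $i$ with $d=d(i)\ge1$. All members of $g_i$ are at distance at least $d-1$ from $j$, so $\ell^C_d=0$ for every clique $C$ containing $i$. Equation (1) then gives
$$\ell^C_{d+1}=\#\{h\in g_C:d(h)=d-1\}\quad\text{for all }C\ni i.$$
Taking $C=\{i\}$ shows that $i$ has a unique parent $\pi$. Taking $C=\{i,h\}$ gives $\ell^{\{i,h\}}_{d+1}=[\pi\in g_h]$. Applying (1) once more,
$$0=\ell^i_{d+2}-\ell^i_{d+1}=\sum_{h\in\mathrm N_i}\big([d(h)\le d]-[\pi\in g_h]\big).$$
Each term is nonnegative, so each is zero. Hence every neighbor of $i$ at distance $d$ is linked to $\pi$, and $j$ is a root. ∎

**Proof of Proposition 5:** Sufficiency is Li and Tan's Proposition 2. For necessity, the proofs of Lemmas 1–4 and Proposition 1(a) use only three facts about cliques. They include all singletons and linked pairs, they are closed under taking nonempty subsets, and $g_C$ consists of the agents $h$ for whom $C\cup\{h\}$ is a clique.

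Those proofs therefore apply with "clique" read as "member of $\mathcal K$." They show that if learning always settles, every circle of $G$ lies within a member of $\mathcal K$. The network is then a social quilt. Every clique with three or more members is the set of agents on some circle, so it belongs to $\mathcal K$. ∎
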